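\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,times}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\var}{\mathop{\rm var}\nolimits}
\newcommand{\Diag}{\mathop{\rm Diag}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\op}{{\rm op}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Optimal quasi-self-concordant smoothing\\ of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logistic loss stays within a constant of a piecewise affine function, and its third derivative is bounded by its second derivative. Functions with the multivariate form of this property, with a constant $R$, are called quasi-self-concordant. We determine how well they can approximate an arbitrary convex $1$-Lipschitz function of $p$ variables. On the whole space, the worst-case error is of order $p/R$ for every norm, and it equals $p/R$ for the $\ell_1$-norm. On a Euclidean ball of radius $D$, it is of order
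$$\min\Big\{D,\ R^{-1}\sqrt{p\log\log(16+RD/\sqrt p)},\ p/R\Big\}$$
for all $p$, $R$ and $D$. We also show that the optimal error for the largest eigenvalue of an $n\times n$ symmetric matrix is of order $\sqrt n/R$, whereas a logarithmic error is possible for the largest of $n$ numbers.
\end{abstract}

\section{Introduction}

Nonsmooth convex functions are routinely replaced by smooth ones, in statistics as in optimization, and the cost of doing so depends on the kind of smoothness that is required. For a Lipschitz-continuous gradient this cost is well understood. In Euclidean geometry, the Moreau envelope achieves an error which depends neither on the dimension nor on the size of the domain (see, e.g.,~\cite{nesterov}).

Another kind of smoothness was isolated by Bach~\cite{bach} in his study of logistic regression. The loss $u\mapsto\log(1+e^{-u})$ differs from $\max\{0,-u\}$ by at most $\log 2$, and its second derivative dominates its third one. In several variables, the corresponding condition says that a displacement $v$ changes the Hessian by a factor at most $e^{R\|v\|}$, however small or ill-conditioned this Hessian may be. Such functions are now called \emph{quasi-self-concordant}. They admit a non-asymptotic statistical theory close to that of least-squares~\cite{bach,marteau,ostrovskii}, as well as Newton-type methods whose complexity is governed by the product of $R$ and the distance to a solution~\cite{karimireddy,carmon,doikov}.

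In this paper, we ask whether every convex Lipschitz-continuous function has a counterpart of the logistic loss, and how close the best counterpart is. For self-concordant barriers, the analogous question is settled by the universal barrier~\cite{nn,leeyue}. For quasi-self-concordance, the constructions in use give partial answers. The soft maximum handles a maximum of $N$ affine functions with an error of order $(\log N)/R$ (see, e.g.,~\cite{carmon,doikov}), and Gaussian convolution gives a Hessian which is stable up to an additive term~\cite{jst}. To our knowledge, the optimal error has not been studied.

We set up the problem in Section~\ref{sec:tools}, with two tools for lower bounds and one for upper bounds. In Section~\ref{sec:global}, we show that the worst-case error on $\rb^p$ is of order $p/R$ \emph{whatever the norm}, so that Euclidean geometry brings no advantage. Section~\ref{sec:ball} contains our main result, which gives the worst-case error on Euclidean balls of all radii, up to universal constants. It grows from $\sqrt p/R$ to $p/R$ as the square root of an \emph{iterated logarithm} of the radius. Finally, in Section~\ref{sec:eig}, we show that a polynomial dependence on the dimension already occurs for a familiar function, the largest eigenvalue. All proofs are in the appendices.

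\paragraph{Notation.}
We write $\|\cdot\|$ for a generic norm on $\rb^p$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the $\ell_1$- and $\ell_2$-norms. For matrices, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\lmax$ and $\lmin$ are the extreme eigenvalues, and $\preccurlyeq$ is the positive semi-definite order. The derivatives $F''(w)$ and $F'''(w)$ are viewed as multilinear forms. The Kullback-Leibler divergence is denoted by $\KL$. A universal constant is a positive number which depends on none of the data of the problem, including the norm.

\section{Quasi-self-concordant approximation}
\label{sec:tools}

\subsection{Definitions}
\label{sec:def}

A convex, three times continuously differentiable function $F:\rb^p\to\rb$ is \emph{$R$-quasi-self-concordant} for the norm $\|\cdot\|$ if
\begin{equation}
\label{eq:qsc}
\forall u,v,w\in\rb^p,\qquad |F'''(w)[u,u,v]|\leqslant R\|v\|\,F''(w)[u,u].
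\end{equation}
By integrating or differentiating $t\mapsto F''(w+tv)[u,u]$, this is equivalent to
\begin{equation}
\label{eq:stable}
\forall v,w\in\rb^p,\qquad F''(w+v)\preccurlyeq e^{R\|v\|}F''(w).
\end{equation}
This is the condition used in the proofs of~\cite[Appendix A]{bach} and adopted in later work~\cite{sun,carmon,doikov}. The statements of~\cite{bach} only ask for the case $u=v$; we come back to the difference in Section~\ref{sec:eig}. The functions satisfying \eq{qsc} form a convex cone which contains all affine functions.

For $f:\rb^p\to\rb$ and $W\subset\rb^p$, we define the \emph{smoothing error}
$$
\delta_R(f,W)=\inf\big\{\delta\geqslant0:\ f\leqslant F\leqslant f+\delta\mbox{ on }W\mbox{ for some $R$-quasi-self-concordant }F\big\}.
$$
We denote by $\Err(R,D)$ its supremum over all convex functions $f$ which are $1$-Lipschitz for $\|\cdot\|$, when $W=\{w:\|w\|\leqslant D\}$. The value $D=\infty$ corresponds to $W=\rb^p$. Replacing $f$ and $F$ by $Rf(\cdot/R)$ and $RF(\cdot/R)$ shows that
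$$\Err(R,D)=\Err(1,RD)/R.$$
We therefore take $R=1$ in all proofs.

\subsection{Tools for lower bounds}

An approximation of a separable function need not be separable. Nevertheless, the errors of the components add up (the three propositions of this section are proved in Appendix~\ref{app:tools}):

\begin{proposition}[Separable functions]
\label{prop:sum}
For $l=1,\dots,m$, let $f_l$ be a continuous function on a normed space $\rb^{p_l}$, let $W_l\subset\rb^{p_l}$ be nonempty and compact, and let $a_l\geqslant0$. Equip the product space with any norm which coincides with the given norm on each factor. Then $f(w_1,\dots,w_m)=\sum_l a_lf_l(w_l)$ satisfies
$$\delta_1(f,W_1\times\cdots\times W_m)\geqslant\sum_{l=1}^m a_l\,\delta_1(f_l,W_l).$$
\end{proposition}

Our hard instances are built from the following functions.

\begin{proposition}[Staircase functions]
\label{prop:stair}
Let $H$ be a hyperplane of $\rb^p$ through the origin, let $e\notin H$, and identify $w=x+se$ with $(x,s)\in H\times\rb$. Let $h>0$, and assume that $x_1,\dots,x_N\in H$ and the linear forms $\theta_1,\dots,\theta_N$ on $H$ satisfy
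$$\|x_i\|\leqslant\log N,\qquad\theta_i(x_i)=2h,\qquad\theta_j(x_i)\leqslant h\ \mbox{ for }j\neq i.$$
Let $W=\{0,x_1,\dots,x_N\}\times[0,2^{N+1}h]$ and
\begin{equation}
\label{eq:stair}
f(x,s)=\max\Big\{0,\ \max_{1\leqslant i\leqslant N}\big[\theta_i(x)-h-2^{-i}s\big]\Big\}.
\end{equation}
Then $\delta_1(f,W)\geqslant h/6$.
\end{proposition}

The function $f$ vanishes on the half-line $\{0\}\times\rb_+$, and has one kink on each of $N$ parallel half-lines. By \eq{stable}, an approximation of $f$ passes a fraction at least $1/N$ of the curvature of each kink to the central half-line. The kinks are located at different dyadic scales, so that these $N$ contributions accumulate. We will take $N$ exponential in the dimension, and $W$ has a diameter exponential in $N$. This is the origin of the iterated logarithm.

\subsection{A tool for upper bounds}

Gaussian convolution does not produce quasi-self-concordant functions in general: applied to the absolute value, it gives a second derivative with Gaussian tails. It does produce them if the initial Hessian varies at most polynomially, and the constant in this assumption then has little effect.

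\begin{proposition}[Gaussian convolution]
\label{prop:gauss}
There is a universal constant $C_1$ with the following property. Let $G:\rb^p\to\rb$ be smooth and convex, with bounded derivatives of orders one to three. Assume that for some $A\geqslant3$,
\begin{equation}
\label{eq:poly}
\forall v,w\in\rb^p,\qquad G''(w+v)\preccurlyeq A(1+\|v\|_2)^4\,G''(w).
\end{equation}
Let $Z$ be a standard Gaussian vector and $\sigma=C_1\sqrt{\log A}$. Then $F(w)=\E\,G(w+\sigma Z)$ is $1$-quasi-self-concordant for the $\ell_2$-norm.
\end{proposition}

\section{Smoothing on the whole space}
\label{sec:global}

We first require the approximation to hold everywhere, as it does for the logistic loss (see proof in Appendix~\ref{app:global}):

\begin{theorem}[Arbitrary norms]
\label{theo:global}
There is a universal constant $c$ such that for all $p\geqslant1$, all $R>0$ and every norm on $\rb^p$,
$$\frac{cp}{R}\leqslant\Err(R,\infty)\leqslant\frac pR.$$
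For the $\ell_1$-norm, $\Err(R,\infty)=p/R$.
\end{theorem}

In dimension one, the optimal error for the absolute value with $R=1$ is thus equal to $1$. The logistic approximation $2\log(e^{-u/2}+e^{u/2})$ has error $2\log2\approx1.39$.

\paragraph{Comparison with the soft maximum.}
If $f$ is the maximum of $N$ affine $1$-Lipschitz functions $a_i$, then $\frac2R\log\sum_ie^{Ra_i/2}$ is $R$-quasi-self-concordant, with error at most $\frac2R\log N$. Theorem~\ref{theo:global} shows that the error need not grow with $N$ beyond $p/R$. Its lower bound is obtained with a maximum of $e^{O(p)}$ affine functions, for which both constructions are optimal up to a constant.

\paragraph{Relationship to previous work.}
The upper bound is the easy half. It comes from convolution with a density proportional to $e^{-R\|z\|}$, which is the noise of the $K$-norm mechanism of Hardt and Talwar~\cite{hardt} in differential privacy. Comparing one point with exponentially many neighbors is also the principle of their packing lower bounds. In their setting the neighbors compete for the unit mass of a probability distribution. Here they compete for the curvature of a convex function that stays bounded on a half-line, which is why \eq{stair} has the additional variable $s$. General norms are reached through Milman's quotient of a subspace theorem~\cite{milman}.

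\section{Smoothing on Euclidean balls}
\label{sec:ball}

In most applications, the approximation is only needed on a bounded set. The Euclidean structure then helps, by an amount which we determine for all values of the parameters (see proof in Appendix~\ref{app:ball}):

\begin{theorem}[Iterated logarithm]
\label{theo:ball}
There are universal constants $c$ and $C$ such that, for the $\ell_2$-norm and all $p\geqslant1$, $R>0$, $D>0$,
$$
c\,\Gamma\leqslant\Err(R,D)\leqslant C\,\Gamma,\quad\mbox{where}\quad
\Gamma=\min\bigg\{D,\ \frac1R\sqrt{p\log\log\Big(16+\frac{RD}{\sqrt p}\Big)},\ \frac pR\bigg\}.
$$
\end{theorem}

In particular, the order $p/R$ of Theorem~\ref{theo:global} is only reached when $RD$ is doubly exponential in $p$.

\paragraph{The optimal smoothing.}
The middle term is achieved by an explicit function. Take $R=1$, and let $\Lambda=\log(16+D/\sqrt p)$, $\beta=\Lambda\sqrt p$, and $V(\theta)=\max_{\|w\|_2\leqslant D}\{\theta^\top w-f(w)\}$. With $B$ the unit Euclidean ball and $|B|$ its volume, we set
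\begin{equation}
\label{eq:G}
G(w)=\frac1\beta\log\bigg(\frac1{|B|}\int_B\exp\Big(\beta\Big[\theta^\top w-V(\theta)-\frac{\sqrt p}2\|\theta\|_2^2\Big]\Big)d\theta\bigg).
\end{equation}
This combines the quadratic dual penalty of the Moreau envelope with a log-Laplace transform, as in the entropic barrier of Bubeck and Eldan~\cite{entropic}. On the ball of radius $D$, the function $G$ is within $O(\sqrt p)$ of $f$. Its Hessian is proportional to the covariance matrix of a log-concave distribution, from which we derive \eq{poly} with $A=O(\Lambda^2)$, without any further dependence on $p$. Proposition~\ref{prop:gauss} then applies with $\sigma=O(\sqrt{\log\Lambda})$.

\paragraph{Relationship to previous work.}
Randomized smoothing is a classical way to obtain Lipschitz-continuous gradients~\cite{duchi}. The closest result to our upper bound is due to Jambulapati, Sidford and Tian~\cite{jst}, who show that the Hessian of a Gaussian convolution is stable up to a small multiple of the identity, which a quadratic regularizer can absorb. In our normalization, this approach costs $\sqrt p$ times the square root of a \emph{single} logarithm. Theorem~\ref{theo:ball} replaces it by an iterated logarithm, and shows that no construction does better. That some growth with $p$ is needed is in line with the obstructions to higher-order smoothing in Hilbert spaces found by Nemirovskii and Semenov~\cite{semenov}.

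\paragraph{Smallest constant for a given accuracy.}
Let $\varepsilon/D$ be below a small universal constant. Solving for $R$ in Theorem~\ref{theo:ball}, the smallest constant that allows an error $\varepsilon$ for every $f$ is of order
$$\varepsilon^{-1}\sqrt{p\,\min\{p,\log\log(D/\varepsilon)\}}.$$
Accelerated Newton methods use $(RD)^{2/3}$ iterations up to logarithmic factors~\cite{carmon,doikov}. Up to such factors, this is here $p^{1/3}(D/\varepsilon)^{2/3}$, the number of rounds of the parallel method of~\cite{parallel}. No other choice of quasi-self-concordant smoothing can improve the worst-case guarantee obtained in this way.

\section{Smoothing the largest eigenvalue}
\label{sec:eig}

The largest of $n$ numbers can be smoothed with error $\frac2R\log n$. When only a Lipschitz-continuous gradient is needed, the matrix soft maximum extends this logarithmic behavior to eigenvalues. For quasi-self-concordance, no function does (see proof in Appendix~\ref{app:eig}):

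\begin{theorem}[Largest eigenvalue]
\label{theo:eig}
Let $n\geqslant2$, and equip the space $\mathcal S_n$ of real symmetric $n\times n$ matrices with either the operator norm or the Frobenius norm. Then, for a universal constant $c$,
$$\frac{c\sqrt n}R\leqslant\delta_R(\lmax,\mathcal S_n)\leqslant\frac{12\sqrt n}R.$$
The upper bound is achieved by $F(X)=\min_{t>\lmax(X)}\big\{t+36R^{-2}\tr(tI-X)^{-1}\big\}$.
\end{theorem}

This function is known from spectral sparsification: it is built on the barrier of~\cite{bss}, and is conjugate to the $\ell_{1/2}$-regularizer of~\cite{azlo}. The lower bound uses a mechanism different from Proposition~\ref{prop:stair}. A small rotation mixes diagonal and off-diagonal directions, so that the curvature which $\lmax$ has in the latter must also appear in the former, where $\lmax$ is flat.

\paragraph{The condition along lines.}
The matrix soft maximum $2\log\tr e^{X/2}$ has error at most $2\log n$, and it satisfies \eq{qsc} with $R=1$ when $u=v$. This inequality is stated in~\cite[Lemma 2]{li}. It follows from Stahl's theorem~\cite{stahl}, by which $\tr e^{X+tU}=\int e^{ts}d\mu(s)$ for a nonnegative measure $\mu$ on $[\lmin(U),\lmax(U)]$, because the third central moment of a bounded random variable is at most its range times its variance. By Theorem~\ref{theo:eig}, the case $u=v$ of \eq{qsc} therefore does not imply the general case, even up to a universal constant, contrary to what is asserted in~\cite[Appendix A]{bach}. The applications in~\cite{bach} are not affected, since the logistic regression objective satisfies \eq{qsc} in full.

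\section{Conclusion}

Every convex Lipschitz-continuous function has a quasi-self-concordant approximation at bounded distance. We have determined the order of the best worst-case distance on the whole space for every norm, and on Euclidean balls for every radius, as well as the best distance for the largest eigenvalue.

Several questions remain. Our universal constants are far from optimized, and we have not studied the cost of evaluating \eq{G}. It would also be useful to know the dependence on $D$ for other norms, in particular the $\ell_\infty$-norm. Finally, our upper bounds apply to the weaker condition along lines, but the proof of Proposition~\ref{prop:stair} does not, and we do not know whether the iterated logarithm is needed for that class.

\appendix

\section{Proofs of the general tools}
\label{app:tools}

\subsection{The absolute value}

\begin{lemma}
\label{lemma:abs}
On $\rb$, we have $\delta_1(|\cdot|,[-T,T])\geqslant T/6$ for $0<T\leqslant1$, and $\liminf_{T\to\infty}\delta_1(|\cdot|,[-T,T])\geqslant1$.
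\end{lemma}
\begin{proof}
Let $F$ be $1$-quasi-self-concordant with $|t|\leqslant F(t)\leqslant|t|+\delta$ on $[-T,T]$.

Assume first that $T\leqslant1$, and let $\Delta(t)=F(t-T/2)-2F(t)+F(t+T/2)$. This is an integral of $F''(t+\cdot)$ against a fixed nonnegative weight, so \eq{stable} gives $\Delta(0)\leqslant e^{T/2}\Delta(T/2)\leqslant2\Delta(T/2)$. Since $\Delta(0)\geqslant T-2\delta$ and $\Delta(T/2)\leqslant2\delta$, we get $\delta\geqslant T/6$.

Now let $T=3a$ with $a\geqslant1$. After averaging $F(t)$ and $F(-t)$, we may assume that $F'(0)=0$. Convexity gives $F'(a)\geqslant1-\delta/a$ and $F'(2a)\leqslant1+\delta/a$. For $t\in[0,a]$, \eq{stable} implies $F'(t+a)-F'(t)\geqslant e^{-t}F'(a)$, hence
$$F'(t)\leqslant1-e^{-t}+2\delta/a.$$
We integrate over $[0,\sqrt a]$ and use $F(\sqrt a)-F(0)\geqslant\sqrt a-\delta$. This gives $\delta\geqslant(1-e^{-\sqrt a})/(1+2/\sqrt a)$, which tends to $1$.
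\end{proof}

\subsection{Proof of Proposition~\ref{prop:sum}}

Let $\mathcal C_l$ be the cone of $1$-quasi-self-concordant functions on $\rb^{p_l}$. It is invariant under the addition of constants, so that
$$\delta_1(f_l,W_l)=\inf_{F\in\mathcal C_l}\ \max_{\mu,\nu}\ \int(F-f_l)\,d(\mu-\nu),$$
where $\mu$ and $\nu$ range over probability measures on $W_l$. These pairs form a weakly compact convex set, and the objective is affine and continuous in $(\mu,\nu)$ and in the restriction of $F$ to $W_l$. By the minimax theorem~\cite{sion}, there is a pair $(\mu_l,\nu_l)$ for which the infimum over $F$ equals $\delta_1(f_l,W_l)$. As $\mathcal C_l$ is a cone and this infimum is finite,
\begin{equation}
\label{eq:cert}
\int F\,d\nu_l\leqslant\int F\,d\mu_l\ \mbox{ for all }F\in\mathcal C_l,\qquad\int f_l\,d(\nu_l-\mu_l)=\delta_1(f_l,W_l).
\end{equation}
Let $\mu$ and $\nu$ be the products of the $\mu_l$ and of the $\nu_l$. Let $F$ be $1$-quasi-self-concordant on the product space, with $f\leqslant F\leqslant f+\delta$ on $W_1\times\cdots\times W_m$. When all blocks but the $l$-th are fixed, $F$ belongs to $\mathcal C_l$. Replacing $\nu_l$ by $\mu_l$ one block at a time thus gives
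$$\int f\,d\nu\leqslant\int F\,d\nu\leqslant\int F\,d\mu\leqslant\int f\,d\mu+\delta.$$
The result follows from the second part of \eq{cert}.

\subsection{Proof of Proposition~\ref{prop:stair}}

Let $s_i=2^ih$ for $i=0,\dots,N+1$. For a function $g$ on $\rb$ and $1\leqslant i\leqslant N$, let
$$\Delta_ig=2g(s_{i-1})-3g(s_i)+g(s_{i+1}).$$
Since $s_i=\frac23s_{i-1}+\frac13s_{i+1}$, we have $\Delta_ig\geqslant0$ whenever $g$ is convex.

Let $F$ be $1$-quasi-self-concordant with $f\leqslant F\leqslant f+\delta$ on $W$, and set $g_0=F(0,\cdot)$ and $g_i=F(x_i,\cdot)$. For $s\geqslant0$, the assumptions give $f(0,s)=0$ and $f(x_i,s)=\max\{0,h-2^{-i}s\}$. The latter function takes the values $h/2$, $0$, $0$ at $s_{i-1}$, $s_i$, $s_{i+1}$. Therefore $\Delta_ig_i\geqslant h-3\delta$.

By \eq{stable} and $\|x_i\|\leqslant\log N$, the function $g_0-g_i/N$ is convex, so that $\Delta_ig_0\geqslant(h-3\delta)/N$. Summing over $i$, we obtain a telescoping sum:
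$$h-3\delta\leqslant\sum_{i=1}^N\Delta_ig_0=2\big[g_0(s_0)-g_0(s_N)\big]+\big[g_0(s_{N+1})-g_0(s_1)\big]\leqslant3\delta,$$
because $0\leqslant g_0\leqslant\delta$ on $[0,s_{N+1}]$. Hence $\delta\geqslant h/6$.

\subsection{Proof of Proposition~\ref{prop:gauss}}

The function $F$ is smooth and convex. Fix $w$, $u$ and a unit vector $v$. Gaussian integration by parts gives
$$F'''(w)[u,u,v]=\sigma^{-1}\,\E\big(v^\top Z\ G''(w+\sigma Z)[u,u]\big).$$
Write $Z=zv+Z_\perp$, with $z$ standard normal and independent of $Z_\perp$. We condition on $Z_\perp$ and set $\varphi(z)=G''(w+\sigma Z_\perp+\sigma zv)[u,u]\geqslant0$. It is enough to show that $\E|z|\varphi(z)\leqslant\sigma\E\varphi(z)$.

The interval $[-1,1]$ has Gaussian measure at least $1/2$, so it contains a point $z_0$ with $\varphi(z_0)\leqslant2\E\varphi$. If $\sigma\geqslant1$, \eq{poly} gives for all $z$
$$\varphi(z)\leqslant A(1+\sigma|z-z_0|)^4\varphi(z_0)\leqslant2A\sigma^4(|z|+2)^4\,\E\varphi.$$
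We use this bound on the event $|z|>\sigma/2$, whose probability is at most $2e^{-\sigma^2/8}$. By the Cauchy-Schwarz inequality, for a universal constant $C'$,
$$\E|z|\varphi(z)\leqslant\Big(\frac\sigma2+C'A\sigma^4e^{-\sigma^2/16}\Big)\E\varphi.$$
Choose $C_1\geqslant6$ such that $C't^3e^{-t^2/32}\leqslant1/2$ for all $t\geqslant C_1$. Then $\sigma=C_1\sqrt{\log A}$ satisfies $\sigma\geqslant C_1$ and $Ae^{-\sigma^2/32}\leqslant1$, so the factor in parentheses is at most $\sigma$.

\section{Proof of Theorem~\ref{theo:global}}
\label{app:global}

\paragraph{Upper bound.}
Let $f$ be convex and $1$-Lipschitz, and let $\eta>0$. Convolving $f$ with a smooth symmetric density supported in $\{\|z\|\leqslant\eta\}$ gives a smooth convex $1$-Lipschitz function $f_\eta$ with bounded derivatives, such that $f\leqslant f_\eta\leqslant f+\eta$. Let $Y$ have density $\kappa(y)$ proportional to $e^{-\|y\|}$, and let $F(w)=\E f_\eta(w+Y)$. Then
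$$F''(w)=\int f_\eta''(y)\kappa(y-w)\,dy,$$
and \eq{stable} follows from $f_\eta''\succcurlyeq0$ and $\kappa(y-w-v)\leqslant e^{\|v\|}\kappa(y-w)$. The variable $\|Y\|$ has density proportional to $t^{p-1}e^{-t}$, hence mean $p$. By Jensen's inequality and the Lipschitz property, $f\leqslant F\leqslant f+p+\eta$. We conclude by letting $\eta$ tend to zero.

\paragraph{The $\ell_1$-norm.}
We apply Proposition~\ref{prop:sum} and Lemma~\ref{lemma:abs} to $f(w)=\sum_l|w_l|$ on $[-T,T]^p$. Letting $T$ tend to infinity gives $\delta_1(f,\rb^p)\geqslant p$. This also settles the case $p=1$ for every norm.

\paragraph{The $\ell_2$-norm.}
For $k\geqslant1$ and $N=\lceil e^{k/8}\rceil$, there are unit vectors $u_1,\dots,u_N\in\rb^k$ with $u_i^\top u_j\leqslant1/2$ for $i\neq j$. Indeed, for a maximal family with this property, the caps $\{u:u^\top u_i>1/2\}$ cover the sphere, and each has normalized measure at most $e^{-k/8}$~\cite[Lemma 2.2]{ball}.

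In $\rb^k\times\rb$, we apply Proposition~\ref{prop:stair} with $x_i=ku_i/8$, $\theta_i(x)=u_i^\top x/2$ and $h=k/32$. Each affine function in \eq{stair} has a gradient of squared norm at most $1/4+1/4$. We obtain a convex $1$-Lipschitz function $f_k$ on $\rb^{k+1}$ and a compact set $W_k$ such that
\begin{equation}
\label{eq:block}
\delta_1(f_k,W_k)\geqslant\frac k{192},\qquad\max_{w\in W_k}\|w\|_2\leqslant\frac k8+\frac{2^{N+1}k}{32}\leqslant k2^N.
\end{equation}

\paragraph{General norms.}
Let $p\geqslant2$. Choose a unit vector $e$ and a linear form of norm one which equals $1$ at $e$, and let $H$ be its kernel. If $w=x+se$ with $x\in H$, then $|s|\leqslant\|w\|$ and $\|x\|\leqslant2\|w\|$.

By the quotient of a subspace theorem~\cite{milman}, there is a universal constant $K$ for which the following holds. There are an integer $k\geqslant(\dim H)/2$, a subspace $S\subset H$ and a linear map $Q:S\to\rb^k$ such that $\|Qx\|_2\leqslant\|x\|$ on $S$, and every $y\in\rb^k$ has a preimage of norm at most $K\|y\|_2$.

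With $u_1,\dots,u_N$ as above, choose $x_i\in S$ such that $Qx_i=ku_i/(8K)$ and $\|x_i\|\leqslant k/8$. By the Hahn-Banach theorem, $x\mapsto u_i^\top Qx/4$ extends to a linear form $\theta_i$ on $H$ of norm at most $1/4$. The assumptions of Proposition~\ref{prop:stair} hold with $h=k/(64K)$, and the Lipschitz constant of each affine function in \eq{stair} is at most $2/4+1/2=1$. Thus
$$\Err(1,\infty)\geqslant\frac k{384K}\geqslant\frac{p-1}{768K}\geqslant\frac p{1536K}.$$

\section{Proof of Theorem~\ref{theo:ball}}
\label{app:ball}

Throughout this appendix, $\rho=16+D/\sqrt p$ and $\Lambda=\log\rho$, so that $\log\Lambda\geqslant1$.

\subsection{Covariances of log-concave distributions}

We use two classical facts.
\begin{itemize}
\item[(a)] By Borell's lemma (see~\cite[Section 2.4]{bgvv}), there is a universal constant $C_0\geqslant1$ such that every nonzero affine function $\xi$ of a random vector with a log-concave density satisfies
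$$\E\xi^2\leqslant C_0(\E|\xi|)^2\qquad\mbox{and}\qquad\E\exp\Big(\frac{|\xi|}{C_0(\E\xi^2)^{1/2}}\Big)\leqslant2.$$
\item[(b)] By the Brascamp-Lieb inequality~\cite{bl}, if a probability density is the product of $e^{-\alpha\|\theta\|_2^2/2}$ and a log-concave function, then its covariance matrix is at most $\alpha^{-1}I$.
\end{itemize}

\begin{lemma}
\label{lemma:cov}
If $\pi$ and $\pi'$ are log-concave probability densities on $\rb^p$, with covariance matrices $\Sigma$ and $\Sigma'$, then $\Sigma'\preccurlyeq C_0^3\big(1+\KL(\pi'\|\pi)\big)^2\,\Sigma$.
\end{lemma}
\begin{proof}
Fix $u\neq0$, and let $\xi=u^\top\theta-\E_\pi u^\top\theta$ and $b^2=\E_\pi\xi^2=u^\top\Sigma u$. We apply the variational inequality $\E_{\pi'}\psi\leqslant\KL(\pi'\|\pi)+\log\E_\pi e^\psi$ to $\psi=|\xi|/(C_0b)$. With (a) for $\pi$, this gives $\E_{\pi'}|\xi|\leqslant C_0b\,(1+\KL(\pi'\|\pi))$. With (a) for $\pi'$, we conclude from $u^\top\Sigma'u\leqslant\E_{\pi'}\xi^2\leqslant C_0(\E_{\pi'}|\xi|)^2$.
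\end{proof}

\subsection{Upper bound}

A constant function gives $\Err(1,D)\leqslant2D$, and Theorem~\ref{theo:global} gives $\Err(1,D)\leqslant p$. For the remaining term, let $f$ be convex and $1$-Lipschitz, and let $G$ be defined by \eq{G}.

\paragraph{Accuracy of $G$.}
The function $V$ is convex and $D$-Lipschitz. Fix $w$ with $\|w\|_2\leqslant D$. The function $\theta\mapsto\theta^\top w-V(\theta)$ is $2D$-Lipschitz and at most $f(w)$, with equality at any subgradient $\theta_\ast\in B$ of $f$ at $w$. In particular $G(w)\leqslant f(w)$.

For a lower bound, we restrict the integral to $(1-\rho^{-1})\theta_\ast+\rho^{-1}B$. This subset of $B$ has volume $\rho^{-p}|B|$, and its points are within $2/\rho$ of $\theta_\ast$. Hence
\begin{equation}
\label{eq:acc}
0\leqslant f(w)-G(w)\leqslant\frac{4D}\rho+\frac{\sqrt p}2+\frac{p\log\rho}\beta\leqslant6\sqrt p.
\end{equation}

\paragraph{Variation of the Hessian.}
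For any $w\in\rb^p$, let $\pi_w$ be the probability density on $B$ proportional to the integrand in \eq{G}. It is log-concave. The gradient $G'(w)$ is its mean, and $G''(w)$ is $\beta$ times its covariance matrix. Higher derivatives are multiples of its cumulants. Thus $G$ is smooth, convex and $1$-Lipschitz, with bounded derivatives.

By (b) with $\alpha=\beta\sqrt p$, we have $G''\preccurlyeq p^{-1/2}I$ everywhere. Therefore
$$\KL(\pi_{w+v}\|\pi_w)=\beta\big[G(w)-G(w+v)+v^\top G'(w+v)\big]\leqslant\frac{\beta\|v\|_2^2}{2\sqrt p}=\frac\Lambda2\|v\|_2^2.$$
Lemma~\ref{lemma:cov} now gives
$$G''(w+v)\preccurlyeq C_0^3\Big(1+\frac\Lambda2\|v\|_2^2\Big)^2G''(w)\preccurlyeq C_0^3\Lambda^2(1+\|v\|_2)^4\,G''(w),$$
which is \eq{poly} with $A=C_0^3\Lambda^2\geqslant3$.

\paragraph{Gaussian convolution.}
By Proposition~\ref{prop:gauss}, $F(w)=\E\,G(w+\sigma Z)$ is $1$-quasi-self-concordant on $\rb^p$, where $\sigma=C_1\sqrt{\log A}$ is at most a universal constant times $\sqrt{\log\Lambda}$. Since $G$ is convex and $1$-Lipschitz, $G\leqslant F\leqslant G+\sigma\sqrt p$. Together with \eq{acc}, we obtain on the ball of radius $D$
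$$f\leqslant F+6\sqrt p\leqslant f+(6+\sigma)\sqrt p,$$
which is the required bound.

\subsection{Lower bound}

We first apply Proposition~\ref{prop:sum} and Lemma~\ref{lemma:abs} to the $1$-Lipschitz function $p^{-1/2}\|w\|_1$ on the cube $[-T,T]^p$, with $T=\min\{1,D/\sqrt p\}$. This cube lies in the ball of radius $D$, so that
\begin{equation}
\label{eq:small}
\Err(1,D)\geqslant\tfrac16\min\{D,\sqrt p\}.
\end{equation}
Let $k=\min\{p-1,\lfloor\log\Lambda\rfloor\}$. Then $\min\{p,\log\Lambda\}\leqslant k+1$, hence $\Gamma\leqslant\min\{D,\sqrt{p(k+1)}\}$. If $k\leqslant1$, \eq{small} concludes the proof.

Assume now $k\geqslant2$, and let $N=\lceil e^{k/8}\rceil$. Then $N\leqslant e^k/2$, which gives $\sqrt k\,2^N\leqslant\exp(e^k/2)$. As $\rho\geqslant\exp(e^k)>1600$, we get
$$\sqrt k\,2^N\leqslant\sqrt\rho\leqslant\rho-16=D/\sqrt p.$$
Let $m=\lfloor p/(k+1)\rfloor$, so that $p/(4k)\leqslant m\leqslant p/k$. We form $m$ blocks $w_1,\dots,w_m$ of $k+1$ coordinates and consider
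$$f(w)=m^{-1/2}\sum_{l=1}^mf_k(w_l),$$
with $f_k$ as in \eq{block}. This function is convex and $1$-Lipschitz. The set $W_k^m$, with the unused coordinates set to zero, lies in the ball of radius $\sqrt m\,k2^N\leqslant\sqrt{pk}\,2^N\leqslant D$. By Proposition~\ref{prop:sum} and \eq{block},
$$\Err(1,D)\geqslant\frac{\sqrt m\,k}{192}\geqslant\frac{\sqrt{pk}}{384}\geqslant\frac\Gamma{384\sqrt2}.$$

\section{Proof of Theorem~\ref{theo:eig}}
\label{app:eig}

Since $\lmax$ is positively homogeneous, we may take $R=1$. As $\|\cdot\|_\op\leqslant\|\cdot\|_F$, it is enough to prove the upper bound for the operator norm and the lower bound for the Frobenius norm.

\subsection{Upper bound}

Let $\Phi(Y)=\tr Y^{-1}$ for positive definite $Y$. With $A=Y^{-1}$ and $L=AUA^{1/2}$, we have $\Phi''(Y)[U,U]=2\tr(AUAUA)=2\|L\|_F^2$, and
$$\Phi'''(Y)[U,U,V]=-2\tr(AVLL^\top)-2\tr(LA^{1/2}VA^{1/2}L^\top)-2\tr(LL^\top VA).$$
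Each of the three traces is at most $\|A\|_\op\|V\|_\op\|L\|_F^2$ in absolute value. Hence
\begin{equation}
\label{eq:Phi}
|\Phi'''(Y)[U,U,V]|\leqslant3\|A\|_\op\|V\|_\op\,\Phi''(Y)[U,U].
\end{equation}

Let $F(X)=\min_{t>\lmax(X)}\{t+36\,\Phi(tI-X)\}$. Clearly $F\geqslant\lmax$, and the choice $t=\lmax(X)+6\sqrt n$ gives $F\leqslant\lmax+12\sqrt n$. The minimizer $t(X)$ is characterized by $36\tr A^2=1$, where $Y=t(X)I-X$ and $A=Y^{-1}$. It is smooth by the implicit function theorem, and $\|A\|_\op\leqslant1/6$.

Let $\tilde U=t'(X)[U]\,I-U$ be the derivative of $Y$ in the direction $U$. Differentiating the optimality condition gives $\Phi''(Y)[I,\tilde U]=2\tr(A^3\tilde U)=0$. Thus $t'(X)[U]=\tr(A^3U)/\tr A^3$, and $\|\tilde U\|_\op\leqslant2\|U\|_\op$. Starting from $F'(X)[U]=-36\,\Phi'(Y)[U]$, and using $\Phi''(Y)[I,\tilde U]=0$ at each step, we obtain
$$F''(X)[U,U]=36\,\Phi''(Y)[\tilde U,\tilde U],\qquad F'''(X)[U,U,V]=36\,\Phi'''(Y)[\tilde U,\tilde U,\tilde V].$$
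So $F$ is convex, and \eq{Phi} gives \eq{qsc} with the constant $3\times\frac16\times2=1$.

\subsection{Lower bound}

Let $F$ be $1$-quasi-self-concordant for the Frobenius norm, with $\lmax\leqslant F\leqslant\lmax+\delta$. These properties are preserved by averaging $F(OXO^\top)$ over the orthogonal group, so we may assume that $F$ is invariant under conjugation. Let $\phi(x)=F(\Diag(x))$, $M=\max\{4\delta,2\}$, and
$$\mathcal K=\{0\}\times[-3M,-M]^{n-1}.$$
We have $0\leqslant\phi\leqslant\delta$ on $\mathcal K$. Fix $x\in\mathcal K$ and $j\geqslant2$. With $e_1,\dots,e_n$ the canonical basis, let $X=\Diag(x)$, $\gamma=-x_j\in[M,3M]$, $P=e_je_j^\top$ and $J=e_1e_j^\top+e_je_1^\top$.

\paragraph{Off-diagonal curvature.}
The largest coordinate of $x-\frac M2(e_1-e_j)$ is $-M/2$. By convexity,
$$-\frac M2+\delta\geqslant\phi\Big(x-\frac M2(e_1-e_j)\Big)\geqslant-\frac M2\big(\partial_1\phi(x)-\partial_j\phi(x)\big),$$
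so that $\partial_1\phi(x)-\partial_j\phi(x)\geqslant1/2$. The eigenvalues of $X+tJ$ are the coordinates of $x+(t^2/\gamma+O(t^4))(e_1-e_j)$. Therefore
$$F''(X)[J,J]=\frac2\gamma\big(\partial_1\phi(x)-\partial_j\phi(x)\big)\geqslant\frac1\gamma.$$

\paragraph{Diagonal curvature.}
Let $O$ be a rotation in the plane of $e_1$ and $e_j$, by an angle $\alpha$ with $\sin\alpha=1/\gamma\leqslant1/2$. Then $\|OXO^\top-X\|_F=\sqrt2\,\gamma\sin\alpha=\sqrt2$. By \eq{stable} and invariance,
$$e^{\sqrt2}F''(X)[P,P]\geqslant F''(OXO^\top)[P,P]=F''(X)[O^\top PO,O^\top PO].$$
The matrix $O^\top PO$ is the sum of a diagonal matrix and of $\pm\sin\alpha\cos\alpha\,J$. These two parts are orthogonal for $F''(X)$, because conjugation by $I-2P$ fixes diagonal matrices and changes $J$ into $-J$. The right-hand side is thus at least
$$\sin^2\!\alpha\,\cos^2\!\alpha\ F''(X)[J,J]\geqslant\frac3{4\gamma^3}\geqslant\frac1{36M^3}.$$
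Since $36e^{\sqrt2}\leqslant150$, we have shown that $\partial_j^2\phi\geqslant1/(150M^3)$ on $\mathcal K$, for every $j\geqslant2$.

\paragraph{Accumulation.}
Start from the center $(0,-2M,\dots,-2M)$ of $\mathcal K$, and add to the coordinates $j=2,\dots,n$, one after the other, independent symmetric variables equal to $\pm M$. The point remains in $\mathcal K$, and each step increases the expectation of $\phi$ by at least $\frac{M^2}2\times\frac1{150M^3}$. Hence $\delta\geqslant(n-1)/(300M)$. Considering the two possible values of $M$, we obtain
$$\delta\geqslant\min\bigg\{\sqrt{\frac{n-1}{1200}},\ \frac{n-1}{600}\bigg\}\geqslant\frac{\sqrt n}{1200}.$$

\begin{thebibliography}{99}

\bibitem{nesterov}
Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem{bach}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010. arXiv:0910.4627.

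\bibitem{marteau}
U.~Marteau-Ferey, D.~Ostrovskii, F.~Bach, and A.~Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. In \emph{Proc. COLT}, 2019.

\bibitem{ostrovskii}
D.~Ostrovskii and F.~Bach. Finite-sample analysis of M-estimators using self-concordance. \emph{Electronic Journal of Statistics}, 15, 2021.

\bibitem{karimireddy}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

\bibitem{carmon}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{Adv. NeurIPS}, 2020.

\bibitem{doikov}
N.~Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

\bibitem{nn}
Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

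\bibitem{leeyue}
Y.~T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. \emph{Mathematics of Operations Research}, 46, 2021.

\bibitem{jst}
A.~Jambulapati, A.~Sidford, and K.~Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. In \emph{Proc. COLT}, 2024.

\bibitem{sun}
T.~Sun and Q.~Tran-Dinh. Generalized self-concordant functions: a recipe for Newton-type methods. \emph{Mathematical Programming}, 178, 2019.

\bibitem{hardt}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{Proc. STOC}, 2010.

\bibitem{milman}
V.~D. Milman. Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. \emph{Proceedings of the American Mathematical Society}, 94:445--449, 1985.

\bibitem{entropic}
S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{Proc. COLT}, 2015.

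\bibitem{duchi}
J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22:674--701, 2012.

\bibitem{semenov}
A.~S. Nemirovskii and S.~M. Semenov. On polynomial approximation of functions on Hilbert space. \emph{Mathematics of the USSR-Sbornik}, 21, 1973.

\bibitem{parallel}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{Adv. NeurIPS}, 2019.

\bibitem{bss}
J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41:1704--1721, 2012.

\bibitem{azlo}
Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{Proc. STOC}, 2015.

\bibitem{li}
Y.-H. Li and V.~Cevher. Convergence of the exponentiated gradient method with Armijo line search. arXiv:1712.08480, 2017.

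\bibitem{stahl}
H.~R. Stahl. Proof of the BMV conjecture. \emph{Acta Mathematica}, 211:255--290, 2013.

\bibitem{sion}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{ball}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem{bgvv}
S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\bibitem{bl}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22:366--389, 1976.

\end{thebibliography}

\end{document}
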